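# Almost global synchronization on manifolds: simple connectedness suffices, except on spin four-manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents that descend a quadratic disagreement function on a closed submanifold of Euclidean space can fail to synchronize when the manifold is multiply connected. This paper determines all topological obstructions of this kind. A closed smooth manifold is homeomorphic to a submanifold on which every connected network synchronizes almost globally if and only if it is simply connected and is not a spin four-manifold with second Betti number greater than two. Outside dimension four the homeomorphism can be taken to be a diffeomorphism. On the exceptional manifolds, the simplest of which is the connected sum of two copies of $\mathcal S^2\times\mathcal S^2$, intrinsic consensus fails for every metric and extrinsic consensus fails for every embedding. The obstruction comes from the intersections of energy minimizing spheres. The synchronizing embeddings are built from a stochastic flow adapted to a handle decomposition.

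*Key words:* Synchronization, consensus, Kuramoto model, harmonic spheres, four-manifolds.

## 1 Introduction

The Kuramoto model extends to any closed submanifold of Euclidean space: each agent projects the pull of its neighbors on its own tangent space. Markdahl (2018, 2021) proved that if the manifold is multiply connected, then some network fails to synchronize from a set of initial conditions of positive measure. He also asked whether simple connectedness is sufficient. For a prescribed shape it is not, since a ring of agents can be caught around a narrow waist. A waist can be removed by changing the embedding, however, whereas a fundamental group cannot. This paper asks which failures are forced by the topology alone, and answers the question in all dimensions. Apart from the fundamental group there is exactly one obstruction, and it occurs only in dimension four.

Previous positive results concern manifolds with symmetry or convexity. Every connected network synchronizes almost globally on the spheres of dimension at least two (Markdahl et al., 2018), on certain convex hypersurfaces (Markdahl, 2020), and on the simply connected real Stiefel manifolds (Markdahl et al., 2020; McRae and Boumal, 2024). The last result settles the conjecture of Markdahl (2018). On the intrinsic side, Kajigaya (2023) excludes stable discrete harmonic maps into a range of homogeneous spaces, Cheng (2021) finds stable geodesic nets on particular convex hypersurfaces, and Niu (2026) determines when the homotopy class of a ring predicts its fate. We know of no published example of a simply connected manifold that fails for all embeddings, and of no published construction that covers general simply connected manifolds.

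The new obstruction can be pictured as follows. A ring of agents behaves like a rubber band, and a dense network spread over a sphere behaves like a rubber balloon. The balloon can slip off an essential sphere, because a conformal dilation gathers almost all agents near one point at no cost in energy. It must still be able to slip off when arbitrary light springs are attached to it. We show that this forces the minimizing spheres to be embedded and to meet in a very restricted pattern. In dimension four, that pattern is incompatible with an even intersection form of rank greater than two.

In higher dimensions the spheres can be kept disjoint, and we construct an embedding on which they all slip off together. Instability is certified by summing second variations over a family of vector fields. This is the method of Lawson and Simons (1973), which also underlies the positive results above. Its link to stochastic flows is due to Elworthy and Rosenberg (1996), and the special role of $\pi_1$ and $\pi_2$ for quadratic energies goes back to White (1986).

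## 2 Preliminaries

The manifold $\mathcal M$ is always smooth, closed, connected, and of positive dimension. Geodesic distance is denoted by $d$. The letters $c,C$ denote positive constants whose values may change, and $\asymp$ means equality up to such factors.

**Definition 1.** An equilibrium set is almost globally asymptotically stable (AGAS) if it is Lyapunov stable and attracts all initial conditions outside a set of measure zero.

In the rest of this section $\mathcal M$ is a simply connected Riemannian four-manifold. The group $H_2=H_2(\mathcal M;\mathbb Z)\simeq\pi_2(\mathcal M)$ is free of rank $b_2$ and carries the unimodular intersection form $\alpha\cdot\beta$. The manifold is spin if and only if $\alpha\cdot\alpha$ is always even. This property and $b_2$ are invariant under homeomorphisms.

**Example 2.** The manifolds $\mathcal S^4$, $\mathcal S^2\times\mathcal S^2$, and the K3 surface are spin, with $b_2=0,2,22$. The hypersurface
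$$\mathcal H=\{(x,y)\in\mathbb R^3\times\mathbb R^2:\ |y|^2=(25-|x|^2)(|x-2e_1|^2-1)(|x+2e_1|^2-1)\}$$
bounds the product of a disc and a ball with two cavities. It is therefore the connected sum of two copies of $\mathcal S^2\times\mathcal S^2$, which is simply connected and spin with $b_2=4$.

For $u:\mathcal S^2\to\mathcal M$ let $E(u)=\frac12\int|du|^2$, and let $e(\alpha)$ be the infimum of $E$ over the class $\alpha\in H_2$. Smooth maps are dense in $W^{1,2}(\mathcal S^2,\mathcal M)$ (Schoen and Uhlenbeck, 1983). Hence a $W^{1,2}$ map has a class, which is determined by its periods and is locally constant in the strong topology, and its energy is at least $e$ of that class. The function $e$ is even and subadditive, and $e(\alpha)\ge c$ for $\alpha\neq0$.

**Definition 3.** A class $\alpha\ne0$ is indecomposable if $e(\alpha)<e(\beta)+e(\alpha-\beta)$ for all $\beta\notin\{0,\alpha\}$.

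By repeated splitting, every class is a sum $\sum\alpha_i$ of indecomposable classes with $e(\sum\alpha_i)=\sum e(\alpha_i)$.

**Theorem 4 (Sacks and Uhlenbeck, 1981; Parker, 1996).** *If $\alpha$ is indecomposable, then the set $\mathcal K_\alpha$ of minimizers of $E$ in $\alpha$ is nonempty. It is compact in $C^\infty$ modulo the Möbius group.*

Indeed, Sacks and Uhlenbeck show that a class without a minimizer splits with additive energy. Parker shows that harmonic spheres of bounded energy subconverge to a bubble tree with the same energy and class. For minimizers in an indecomposable class, only one sphere of the tree can be nonconstant.

Minimizers are smooth, harmonic, and weakly conformal. We write $\lambda_u$ for the conformal factor, so that $E(u)=\int\lambda_u^2$. In a stereographic coordinate centered at any point, and in normal coordinates on $\mathcal M$,
$$u(z)=\operatorname{Re}(\mathbf a z^p)+O(|z|^{p+1}),\qquad \mathbf a\in\mathbb C^4\setminus\{0\},\quad \mathbf a\cdot\mathbf a=0,$$
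where the product is complex bilinear. We call $p\ge1$ the order of $u$ at the point.

By Theorem 4 we can write, measurably in $u\in\mathcal K_\alpha$, $u=v\circ\psi$. Here $v$ lies in a fixed compact subset of $\mathcal K_\alpha$, and $\psi$ is a Möbius dilation with *center* $o\in\mathcal S^2$ and *factor* $r\ge1$:
$$\lambda_\psi(a)\asymp\frac{r}{1+r^2|a-o|^2}.\tag{1}$$
Since no $v$ is constant on an open set, $\max\lambda_u\asymp r$, and $u$ has energy at least $c$ within distance $1/r$ of $o$.

## 3 Consensus protocols on manifolds

### 3.1 Intrinsic and extrinsic consensus

A network is a connected graph $(\{1,\dots,N\},\mathcal E)$ with symmetric weights $w_{ij}>0$ and neighbor sets $\mathcal N_i$. Its state is $x\in\mathcal M^N$, and the consensus manifold $\mathcal C$ is the diagonal. The intrinsic and extrinsic disagreement functions are
$$V=\tfrac12\sum_{\{i,j\}\in\mathcal E}w_{ij}\,d(x_i,x_j)^2,\qquad U=\tfrac12\sum_{\{i,j\}\in\mathcal E}w_{ij}\|x_i-x_j\|^2.$$
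For $U$, the manifold is embedded in $\mathbb R^n$ and has the induced metric. The gradient descent flows are as follows (Sarlette and Sepulchre, 2009; Tron et al., 2013).

**Algorithm 5.** $\dot x_i=\sum_{j\in\mathcal N_i}w_{ij}\log_{x_i}x_j$.

**Algorithm 6.** $\dot x_i=\Pi_i\sum_{j\in\mathcal N_i}w_{ij}(x_j-x_i)$, where $\Pi_i$ is the orthogonal projection on $\mathsf T_{x_i}\mathcal M$.

At the cut locus, Algorithm 5 may be continued in any way that keeps $x$ continuous and $V$ nonincreasing.

### 3.2 Problem description

**Definition 7.** A smooth submanifold $\mathcal M\subset\mathbb R^n$ is synchronizing if $\mathcal C$ is AGAS under Algorithm 6 for every network.

The embedding must not depend on the graph, the weights, or the number of agents. Our aim is to list the homeomorphism types of synchronizing submanifolds.

### 3.3 Consensus optimization

We use one criterion for failure and one for success.

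**Definition 8.** A trap is a compact set $\mathcal T\subset\mathcal M^N\setminus\mathcal C$ on which the minimum of the disagreement function is strictly smaller than its minimum on $\partial\mathcal T$.

The points of a trap whose disagreement is below the boundary minimum form a nonempty, open, forward invariant set. A trap therefore prevents $\mathcal C$ from being AGAS.

By an *operator* we mean $L=\sum_kX_k^2+Y$, given by finitely many smooth vector fields. A vector field acts on a function of several points by moving all of them, and on tensors by the Lie derivative. *Definable* means definable in the real exponential field, which is o-minimal (Wilkie, 1996). This class contains the semialgebraic maps and the usual smooth cutoff functions built from $e^{-1/t}$.

**Proposition 9.** *Let $\mathcal M\subset\mathbb R^n$ be definable and put $\phi(x,x')=\|x-x'\|^2$. Suppose there are an operator $L$ and a set $\mathcal D\subset\mathcal M$ such that*

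*(i) $L\phi(x,x')\le0$, with equality only if $x=x'$ or $x,x'\in\mathcal D$;*

*(ii) some tangent vector field $Z$ along $\mathcal D$ satisfies $Z\phi(x,x')<0$ for all distinct $x,x'\in\mathcal D$.*

*Then $\mathcal M$ is synchronizing.*

**PROOF.** At a critical point of $U$ with positive semidefinite Hessian we have $LU\ge0$. By (i), any two neighbors then coincide or both lie in $\mathcal D$. If the point is not in $\mathcal C$, connectedness puts all agents in $\mathcal D$. Then $ZU<0$, which is impossible at a critical point. So the Hessian has a negative eigenvalue at every critical point outside $\mathcal C$.

The gradient inequality for definable functions (Kurdyka, 1998), applied in charts, shows that every trajectory converges to a critical point. By the center-stable manifold theorem (Shub, 1987, Theorem III.7), the trajectories whose limit has a negative Hessian eigenvalue lie in countably many submanifolds of positive codimension. Finally, $\mathcal C$ is stable because $U$ is a Lyapunov function. ∎

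## 4 Main results

**Theorem 10.** *A closed manifold $\mathcal M$ is homeomorphic to a synchronizing submanifold of some Euclidean space if and only if it is simply connected and is not a spin four-manifold with $b_2>2$. If $\dim\mathcal M\neq4$, then "homeomorphic" can be replaced by "diffeomorphic".*

The proof is given in Section 4.3. It combines an obstruction with a construction.

### 4.1 The obstruction in dimension four

**Theorem 11.** *Let $\mathcal M$ be a simply connected four-manifold with $b_2\ge3$. Consider either $V$ for an arbitrary metric or $U$ for an arbitrary embedding. Suppose that no network with unit weights has a trap. Then $H_2$ is generated by finitely many embedded spheres which, with at most one exception, are pairwise disjoint. In particular, $\mathcal M$ is not spin.*

The hypotheses of Theorem 11 are in force throughout this section. Given indecomposable classes $\alpha_1,\dots,\alpha_k$, put $\mathcal K=\prod_j\mathcal K_{\alpha_j}$. We regard $u=(u_j)\in\mathcal K$ as a map on the disjoint union $\Sigma$ of $k$ spheres. The function $\rho(u)=\max_\Sigma\lambda_u$ is continuous and proper on $\mathcal K$.

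**Definition 12.** A contraction of $u^*\in\mathcal K$ is a random pair $(u,f)$, whose law is a compactly supported Radon measure on $\mathcal K\times\mathcal M^{\mathcal M}$ with the product topology, such that
$$\mathbb E\,d(f(x),f(y))^2\le d(x,y)^2\qquad\text{for all }x,y\in\mathcal M,\tag{2}$$
and such that $u(a)=f(u^*(a))$ almost surely for each $a\in\Sigma$.

**Lemma 13.** *For every $u^*\in\mathcal K$ and $R>\rho(u^*)$ there is a contraction of $u^*$ with $\rho(u)=R$ almost surely.*

This is the only place where the absence of traps is used. The proof is in Appendix A. We denote the law of such a contraction by $\mathbb P_R$. Constants below may depend on $u^*$ but not on $R$.

A contraction preserves each coincidence $u^*(a)=u^*(b)$ almost surely. Differentiating (2) gives $\mathbb E\lambda_u^2\le\lambda_{u^*}^2$. The two sides are continuous and have the same integral, so
$$\mathbb E\,\lambda_u(a)^2=\lambda_{u^*}(a)^2\qquad\text{for all }a\in\Sigma.\tag{3}$$
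Each $u_j$ has energy at least $c$ within distance $1/r_j$ of its center. Hence, for any Borel set $\mathcal A$ with $\varepsilon$-neighborhood $\mathcal A_\varepsilon$,
$$\mathbb P(r_j\ge1/\varepsilon,\ o_j\in\mathcal A)\le C\int_{\mathcal A_\varepsilon}\lambda_{u_j^*}^2.\tag{4}$$
So a strong dilation is rarely centered near a given point. The next lemma shows that it cannot avoid the point altogether.

**Lemma 14.** *Let $u^*$ consist either of one sphere, of order $p$ at $0$, or of two spheres, of order $p=1$ at $0$, with the same value and the same derivative along the real axis there. Let $\Phi\ge0$ be continuous on $\mathcal K$. If $\mathbb E_R\,\Phi(u(\cdot/R))=o(R^{-2p})$, then $\Phi$ has a zero.*

**PROOF.** By (3) and Fatou's lemma, each $u_j$ almost surely has order at least $p$ at $0$. Put $b=\lim_{z\to0}\lambda_{u_j}(z)^2/|z|^{2p-2}$. In the case of two spheres, $d(u_1^*(t),u_2^*(t))=O(t^2)$ for real $t$, so (2) shows that $b$ does not depend on $j$. By (3) and dominated convergence, $\mathbb E_Rb$ is a positive number independent of $R$. Moreover,
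$$b\le C\lambda_{\psi_j}(0)^{2p}\le CR^{2p}\qquad\text{for each }j.$$

Let $o$ be the center of a sphere on which $\rho=R$ is attained, and let $|o|$ be its distance from $0$. By (4), $\mathbb P_R(|o|\le t)\le Ct^{2p}$ for $t\ge1/R$. By (1), $b\le C(R|o|^2)^{-2p}$. Summing over dyadic ranges of $|o|$ gives
$$\mathbb E_R[b;\ |o|>K/R]\le CK^{-2p}.$$
Also, $\mathbb E_R[b;\ |o|\le K/R,\ b\le\kappa R^{2p}]\le C\kappa K^{2p}$. Take $K$ large and then $\kappa$ small. It follows that the event $\{b>\kappa R^{2p}\}$ has probability at least $cR^{-2p}$.

On this event, (1) gives $r_j\asymp R$ and $|o_j|\le C/R$ for each $j$. Thus $u(\cdot/R)$ lies in a fixed compact subset of $\mathcal K$. By hypothesis, the infimum of $\Phi$ over that subset is zero. ∎

**Lemma 15.** *Every minimizer in an indecomposable class is an embedding. Two minimizers in indecomposable classes $\alpha\ne\pm\beta$ have at most one common point, and they are transverse there.*

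**PROOF.** Suppose $u^*$ has order $p\ge2$ at $0$, and let $\zeta=e^{2\pi i/p}$. Then $d(u^*(z),u^*(\zeta z))\le C|z|^{p+1}$ on $\mathbb C$. By (2), Lemma 14 applies to
$$\Phi(u)=\int_{\mathbb C}e^{-|z|^2}d(u(z),u(\zeta z))^2.$$
So some minimizer has the form $w(z^p)$. Then $\alpha=p[w]$ and $e(\alpha)\ge p\,e([w])$, contradicting indecomposability. All minimizers are therefore immersions.

We use the following consequence of (1) and (4). Let a finite set or a circle be marked on each sphere. For large $R$, with probability at least $1/2$, one of the dilations $\psi_j$ shrinks its marked set to diameter $O(1/R)$.

If $u^*(a)=u^*(b)$ with $a\ne b$, mark $\{a,b\}$. We obtain maps $v$ that identify distinct points at distance $O(1/R)$. This is impossible in a compact family of immersions, so all minimizers are embeddings.

Now let $A\in\mathcal K_\alpha$ and $B\in\mathcal K_\beta$. We exclude three situations in turn, each for all such pairs.

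*A common tangent plane.* After Möbius transformations, and possibly a reflection that replaces $\beta$ by $-\beta$, the maps have the same value and differential at $0$. Then $d(A(z),B(z))\le C|z|^2$. Lemma 14 applies to $\int_{\mathbb C}e^{-|z|^2}d(u_1(z),u_2(z))^2$ and yields $\alpha=\pm\beta$.

*A common tangent line.* We can arrange that $d(A(t),B(t))\le Ct^2$ for real $t$. The same argument, with the integral taken over $\mathbb R$, yields a pair that agrees along a circle. Contract this pair with the circle marked. The two image spheres then share a curve which, in one of them, is the image under $v$ of a round circle of diameter $O(1/R)$. Pass to a subsequence along which both maps $v$ converge and the curve shrinks to a point. Every tangent direction of the first limit sphere at that point is a limit of tangents to the curve. It is therefore also tangent to the second limit sphere, and we are in the previous situation.

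*Two common points.* Mark their preimages and contract. We obtain pairs with two distinct common points at distance $O(1/R)$. A limit of the secants is a common tangent line. ∎

Thus $\alpha\cdot\beta\in\{0,\pm1\}$ for indecomposable $\alpha\ne\pm\beta$, and the product is zero exactly when the minimizers are disjoint. A class is determined by its products with a rational basis of indecomposable classes. Hence there are only finitely many indecomposable classes.

From now on $\alpha_1,\dots,\alpha_k$ are distinct up to sign. Call a set $\mathcal Z\subset\mathcal K$ *absorbing* if it is nonempty, closed, invariant under Möbius transformations of each sphere, and contains $u$ almost surely for every contraction of each of its elements. By Theorem 4 and Zorn's lemma there is a minimal absorbing set. Fix one and call it $\mathcal Z$.

Let $\ell(u)$ be the distance between two of the image spheres, or between an intersection point and a sphere, or between two intersection points. This function is continuous and Möbius invariant, and $\mathbb E\,\ell(u)^2\le\ell(u^*)^2$. Its minimizers over $\mathcal Z$ therefore form an absorbing set. Hence
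$$\text{each such distance is constant on }\mathcal Z.\tag{5}$$

Given events $\Omega_R$, say that $u_j$ *collapses on* $\Omega_R$ if $\mathbb P_R(\Omega_R\cap\{r_j\le r_0\})\to0$ for every $r_0$. By (1) and (4), this is equivalent to $1_{\Omega_R}\lambda_{u_j}(a)\to0$ in probability for one, or for every, fixed $a$. It implies that $1_{\Omega_R}d(u_j(a),u_j(b))\to0$ in probability for fixed $a,b$.

**Lemma 16.** *Let $A^*,B^*$ be disjoint spheres of $u^*\in\mathcal Z$. There are points $a,b$ such that every contraction satisfies*
$$\lambda_A(a)/\lambda_{A^*}(a)=\lambda_B(b)/\lambda_{B^*}(b)\quad\text{almost surely.}$$
*In particular, if one of the two spheres collapses on $\Omega_R$, then so does the other.*

**PROOF.** By (5), the two spheres are at a constant distance $\ell>0$ on $\mathcal Z$. A *bridge* of $u\in\mathcal Z$ is a triple $(p,x,q)$ with $p$ on $A$, $q$ on $B$, and $d(p,x)=d(x,q)=\ell/2$. Given a bridge, define
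$$\sigma(p',q')=\min_{y\in\mathcal M}\big[d(p',y)^2+d(y,q')^2+d(y,x)^2\big]-\ell^2/2$$
for $p'$ on $A$ and $q'$ on $B$. Then $\sigma\ge0$ and $\sigma(p,q)=0$. At $(p,q)$ the unique minimizer is $y=x$. This point lies outside the cut loci of $p$ and $q$, and the last term makes the Hessian $H$ in $y$ positive definite. Hence $\sigma$ is smooth near $(p,q)$. Write its Hessian in orthonormal frames of the two spheres as
$$\begin{bmatrix}P&M\\M^\top&Q\end{bmatrix}.$$

We claim that $M\ne0$. As a bilinear form, $M(\xi,\eta)=-4\langle H^{-1}J_p\xi,J_q\eta\rangle$, where $J_p,J_q$ are the differentials of $\log_x$ at $p$ and $q$. Both spheres are orthogonal to the shortest geodesic from $p$ through $x$ to $q$. By the Gauss lemma, $J_p\mathsf T_pA$ and $J_q\mathsf T_qB$ are planes in the three-dimensional normal space of that geodesic at $x$. They share a nonzero vector, and $H^{-1}$ is positive on it. This proves the claim.

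Call a bridge *optimal* if it minimizes $(\operatorname{tr}P,\operatorname{tr}Q,-\|M\|)$ lexicographically among all bridges of all elements of $\mathcal Z$. Here $\|\cdot\|$ is the Frobenius norm. Optimal bridges exist by compactness.

Suppose $u^*$ has an optimal bridge, with ends $A^*(a)$ and $B^*(b)$, and consider any contraction. By (2), the image of the bridge under $f$ is almost surely a bridge of $u$. Using $f(y)$ as a competitor in the minimum gives
$$\mathbb E\,\sigma(A(a'),B(b'))\le\sigma^*(A^*(a'),B^*(b'))\qquad\text{for all }a',b'.$$
Let $\mu,\nu>0$ be the two ratios in the lemma. By (3), $\mathbb E\mu^2=\mathbb E\nu^2=1$. In the frames induced by the parametrizations, Fatou's lemma gives
$$\mathbb E\begin{bmatrix}\mu^2P&\mu\nu M\\ \mu\nu M^\top&\nu^2Q\end{bmatrix}\preceq\begin{bmatrix}P^*&M^*\\M^{*\top}&Q^*\end{bmatrix}.$$
Optimality forces first $\operatorname{tr}P=\operatorname{tr}P^*$ and then $\operatorname{tr}Q=\operatorname{tr}Q^*$ almost surely. The two sides now have equal traces, so they are equal. Therefore
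$$\|M^*\|\le\mathbb E[\mu\nu\|M\|]\le\|M^*\|\,\mathbb E[\mu\nu]\le\|M^*\|.$$
It follows that, almost surely, $\mu=\nu$ and the new bridge is optimal. The elements of $\mathcal Z$ that have an optimal bridge thus form an absorbing set. By minimality, this set is all of $\mathcal Z$. ∎

**Lemma 17.** *Let $A,B,S$ be minimizers in indecomposable classes that are distinct up to sign. If $S$ is disjoint from $A$ and from $B$, then $A$ and $B$ are disjoint.*

**PROOF.** The statement depends only on the classes. We may therefore take $u^*=(A^*,B^*,S^*)$ in a minimal absorbing set for these three classes. On the event that a given sphere attains $\rho=R$, all three collapse by Lemma 16. These events cover the probability space. Since second moments are bounded by (3), $\mathbb E_R\lambda_A(a)\to0$ and $\mathbb E_R\lambda_B(a)\to0$ for every $a$.

Suppose $A^*$ and $B^*$ meet at $x$. Let $S^*(b)$ be a point of $S^*$ nearest to $x$, at distance $\ell>0$. The two tangent planes span $\mathsf T_x\mathcal M$. So one of them, say that of $A^*$, is not orthogonal to a shortest geodesic from $x$ to $S^*(b)$. Hence there is a unit speed curve $a_t$ with $A^*(a_0)=x$ and
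$$d(A^*(a_t),S^*(b))\le\ell-ct+o(t)\qquad\text{as }t\downarrow0.$$
By (5), $d(A(a_0),S(b))\ge\ell$ almost surely. For each fixed $R$, (2) therefore gives
$$\ell-t\,\mathbb E_R\lambda_A(a_0)-o(t)\le\mathbb E_R\,d(A(a_t),S(b))\le\ell-ct+o(t).$$
Thus $\mathbb E_R\lambda_A(a_0)\ge c$ for all $R$, a contradiction. ∎

The last lemma is a version for spheres of the criterion of Morgan (1982) for a pair of planes to minimize area. It is proved in Appendix B.

**Lemma 18.** *Let $A\in\mathcal K_\alpha$ and $B\in\mathcal K_\beta$ have a common point, where their linear parts are $\operatorname{Re}(\mathbf az)$ and $\operatorname{Re}(\mathbf bz)$. If $\mathbf a\cdot\mathbf b\ne0$, then $e(\alpha+\beta)<e(\alpha)+e(\beta)$.*

**PROOF of Theorem 11.** Let $\pm\alpha_1,\dots,\pm\alpha_k$ be all the indecomposable classes, and take $u^*\in\mathcal Z$. Its spheres are embedded and generate $H_2$. Along a sequence $R\to\infty$, one fixed sphere attains $\rho=R$ on events $\Omega_R$ of probability at least $1/k$. Let $\mathcal P$ consist of this sphere and all spheres disjoint from it. By Lemma 17, the members of $\mathcal P$ are pairwise disjoint. By Lemma 16, they all collapse on $\Omega_R$. By (5), all intersection points on any one member of $\mathcal P$ must then coincide.

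Suppose that at least two spheres lie outside $\mathcal P$. By Lemma 17, every outside sphere meets every member of $\mathcal P$. So each member contains a point common to all the outside spheres. Since two spheres meet at most once, $\mathcal P$ has a single member, and all $k$ spheres pass through one point. Let $\mathbf a_\alpha$ be the vector of the sphere of class $\alpha$ at that point. Reflection gives $\mathbf a_{-\alpha}=\bar{\mathbf a}_\alpha$.

Consider the convex hull in $H_2\otimes\mathbb R$ of the points $\alpha/e(\alpha)$, with $\alpha$ indecomposable. It is a centrally symmetric polytope of dimension $b_2$. Let $\xi$ be the linear functional that equals one on a given facet. Then $\xi\le e$ on indecomposable classes, and hence on all classes. If $\alpha$ and $\beta$ give two vertices of the facet, then
$$e(\alpha+\beta)\ge\xi(\alpha+\beta)=e(\alpha)+e(\beta).$$
So $\mathbf a_\alpha\cdot\mathbf a_\beta=0$ by Lemma 18, and the two vectors are independent by transversality. Isotropic subspaces of $\mathbb C^4$ have dimension at most two. The vectors of a facet therefore span an isotropic plane, and any two of them span it.

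Since $b_2\ge3$, adjacent facets share two vertices and so determine the same plane. All facets are connected through adjacency. Thus one isotropic plane contains both $\mathbf a_\alpha$ and $\bar{\mathbf a}_\alpha$ for a vertex $\alpha/e(\alpha)$. This contradicts $\mathbf a_\alpha\cdot\bar{\mathbf a}_\alpha>0$.

Hence at most one sphere lies outside $\mathcal P$. If $\mathcal M$ were spin, the classes in $\mathcal P$ would span an isotropic subspace of codimension at most one for the nondegenerate intersection form modulo two. That requires $b_2-1\le b_2/2$, which is false. ∎

### 4.2 Synchronizing embeddings

**Theorem 19.** *Let $\mathcal M$ have dimension $m\ge4$. Suppose it is obtained by attaching handles of index at least three to a ball, or to a boundary connected sum of $(m-2)$-disc bundles over $\mathcal S^2$. Then $\mathcal M$ is diffeomorphic to a synchronizing submanifold.*

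We verify the conditions of Proposition 9. They cannot hold with a uniform margin near the core spheres, so we use an explicit model there. It is constructed in Appendix C.

**Proposition 20.** *The ball or boundary connected sum in Theorem 19 can be realized as a compact definable manifold with corners $\mathcal W_4$ that carries the following data: a Lipschitz function $w$, equal to $4$ exactly on the boundary, with sublevel sets $\mathcal W_r=\{w\le r\}$; a disc $\mathcal D\subset\mathcal W_3$; an operator $L$; and a smooth definable embedding $\Psi$ in a Euclidean space. With $\phi=\|\Psi(x)-\Psi(x')\|^2$, they satisfy:*

*(a) conditions (i) and (ii) of Proposition 9 hold on $\mathcal W_4$;*

*(b) $L\phi(x,x')\le-c\,d(x,x')^2$ whenever $w(x)\ge3$;*

*(c) near each point with $w\ge3$, the function $w$ is a minimum or maximum of smooth functions, each of which is annihilated by every $X_k$ and has negative derivative along $Y$.*

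**PROOF of Theorem 19.** Realize $\mathcal M$ as a smooth semialgebraic submanifold of a Euclidean space (Nash, 1952). Approximate the inclusion of $\mathcal W_4$ by a polynomial map followed by the nearest point projection. We may then regard $\mathcal W_4$ as a definable subset of $\mathcal M$.

*Extending the operator.* Multiply the fields $X_k$ by a cutoff that equals one on $\mathcal W_{3.5}$ and vanishes outside $\mathcal W_{3.6}$. This preserves (c). By (c), a smoothing of $w$ has a sublevel set $\mathcal W_*$ between $\mathcal W_{3.7}$ and $\mathcal W_{3.9}$ along whose boundary $Y$ points inward. The complement carries a Morse function that is minimal on this boundary, has distinct critical values, and has only critical points of index $i\ge3$. Extend $Y$ from $\mathcal W_*$ as a descending gradient-like field. In Morse coordinates $(\xi,\eta)\in\mathbb R^i\times\mathbb R^{m-i}$, take
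$$Y=5(\xi\partial_\xi-\eta\partial_\eta).$$

At each critical point add the fields $\beta(|\xi|/R)\beta(|\eta|)\,\partial_{\xi_j}$, $j=1,\dots,i$, to the list $X_k$. Here $\beta=1$ on $[0,1]$ and $\beta=0$ on $[2,\infty)$. Put $p=(1+|\xi|^2)^{-1}$ and $g'=p^3|d\xi|^2$. Since $i\ge3$,
$$\Big(\sum_j\partial_{\xi_j}^2+5\xi\partial_\xi\Big)g'=\big(-20+(78-6i)p-48p^2\big)g'\le-\tfrac54g'.$$
The cutoff in $\xi$ changes this by $O(R^{-2})g'$. Fix $R$ large. Then $g=g'+|d\eta|^2$ satisfies $Lg\le-g$ on the box $\mathcal B=\{|\xi|\le3R,\ |\eta|\le1\}$.

The field $Y$ is linear, so the Morse coordinates can be rescaled in advance. We make the larger boxes $\mathcal B^+=\{|\xi|\le3R,\ |\eta|\le3\}$ small within their charts, and arrange that the Morse function has disjoint ranges on them. Extend $g$ to a metric on $\mathcal M$.

*Contraction outside the model.* Let $F_t$ be the stochastic flow of
$$dx=\sqrt2\sum_kX_k\circ dB^k+Y\,dt.$$
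It consists of smooth maps whose $C^3$ norms have bounded second moments on bounded time intervals (Kunita, 1990). Its two-point motion has generator $L$.

By (c), $w$ decreases at a definite rate along every trajectory in $\mathcal W_*\setminus\mathcal W_3$. In particular, $\mathcal W_r$ is forward invariant for $3\le r\le3.7$. Outside $\mathcal W_*$ and the boxes $\mathcal B^+$, the motion is deterministic and decreases the Morse function at a definite rate. A trajectory leaves $\mathcal B^+$ through $|\xi|=3R$ and does not return, and inside $\mathcal B^+$ we have $\dot\eta=-5\eta$. Hence the total time spent outside $\mathcal W_3$ and the boxes $\mathcal B$ is bounded by a deterministic constant.

For a tangent vector $v$ at $x$, Itô's formula shows that $|dF_tv|_g^2\,e^{t_1-Ct_2}$ is a supermartingale. Here $t_1$ is the time spent so far in the boxes $\mathcal B$, and $t_2=t-t_1$. Therefore
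$$\mathbb E\big[|dF_tv|^2;\ F_t(x)\notin\mathcal W_3\big]\le Ce^{-t}|v|^2.\tag{6}$$

*Correcting the embedding.* Use a definable cutoff to extend $\Psi$ from $\mathcal W_{3.5}$ to a smooth map on $\mathcal M$. For a smooth map $H$, write $\phi_H=\|H(x)-H(x')\|^2$. Then
$$L\phi_H=2\sum_k\|X_kH(x)-X_kH(x')\|^2+2\langle H(x)-H(x'),LH(x)-LH(x')\rangle.\tag{7}$$
Thus $L\phi_H/d^2$ is a quadratic form in $H$, bounded in the $C^3$ norm uniformly over pairs. In particular, $L\phi\le Cd^2$ on $\mathcal M^2$.

Let $h(x)=\beta_0(x)(1,x)$, where $\beta_0=0$ on $\mathcal W_{3.2}$ and $\beta_0=1$ outside $\mathcal W_{3.4}$. Then $\phi_h\ge cd^2$ on pairs with a point outside $\mathcal W_{3.4}$. Put
$$\chi=\int_0^T\mathbb E\,\phi_{h\circ F_t}\,dt.$$
The backward Kolmogorov equation, together with (6) integrated along a shortest geodesic, gives
$$L\chi=\mathbb E\,\phi_{h\circ F_T}-\phi_h\le Ce^{-T}d^2-\phi_h.$$
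Choose $K$ large and then $T$ large. Using (b) for pairs within $\mathcal W_{3.4}$, we obtain
$$L(\phi+K\chi)\le-cd^2\qquad\text{on all pairs with a point outside }\mathcal W_3.\tag{8}$$

*Reduction to finitely many coordinates.* We have $K\chi=\mathbb E\phi_H$ for a random smooth map $H$ that vanishes on $\mathcal W_{3.2}$ and satisfies $\mathbb E\|H\|_{C^3}^2<\infty$. Let $\beta_1$ be a definable cutoff that vanishes on $\mathcal W_3$ and equals one outside $\mathcal W_{3.2}$. Approximate $H$ in mean square $C^3$ norm by a random map with finitely many values, each equal to $\beta_1$ times a polynomial map. By (7), inequality (8) survives. Stacking these values, weighted by the square roots of their probabilities, gives a definable map $\Psi_1$ that vanishes on $\mathcal W_3$.

The map $(\Psi,\Psi_1)$ satisfies (8), and its squared distance agrees with $\phi$ on $\mathcal W_3\times\mathcal W_3$. It is an embedding. Indeed, by (7), inequality (8) would fail at a double point, or near the diagonal in a direction annihilated by the differential. Proposition 9 now applies to its image. ∎

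### 4.3 Proof of the classification

**PROOF of Theorem 10.** A synchronizing submanifold is simply connected (Markdahl, 2018, Theorem 15) and has no traps. Necessity therefore follows from Theorem 11.

Conversely, let $\mathcal M$ be simply connected of dimension $m$. If $m\le3$, then it is diffeomorphic to $\mathcal S^2$ or, by Perelman's theorem, to $\mathcal S^3$. Round spheres of dimension at least two are synchronizing (Markdahl et al., 2018).

If $m\ge5$, then $\mathcal M$ has a handle decomposition with one $0$-handle and no $1$-handles (Milnor, 1965, Theorem 8.1). Every link of circles in $\mathcal S^{m-1}$ is trivial. So the handles of index at most two form a ball or a boundary connected sum of disc bundles, and Theorem 19 applies.

If $m=4$, then the intersection form determines the homeomorphism type of the smooth manifold (Freedman, 1982). An odd form is diagonalizable over $\mathbb Z$, by the classification of indefinite forms or by Donaldson (1983). In that case $\mathcal M$ is homeomorphic to a connected sum of copies of $\mathbb{CP}^2$ and $\overline{\mathbb{CP}}{}^2$. Such a sum consists of disc bundles of Euler number $\pm1$ and one $4$-handle, so Theorem 19 applies. If the form is even and $b_2\le2$, then $\mathcal M$ is homeomorphic to $\mathcal S^4$ or to $\mathcal S^2\times\mathcal S^2\subset\mathbb R^6$. On the latter, Algorithm 6 splits into two independent flows on $\mathcal S^2$. ∎

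## 5 Examples

**Example 2 (Continued).** However $\mathcal H$ or the K3 surface is embedded, in whatever dimension, some unweighted network has an open set of initial conditions that do not synchronize. The same holds for Algorithm 5 and every metric. A closed hypersurface of $\mathbb R^5$ is spin, so a synchronizing one is homeomorphic to $\mathcal S^4$ or $\mathcal S^2\times\mathcal S^2$. By contrast, $\mathcal H\times\mathcal S^2$ has a synchronizing embedding, although no product embedding of it is synchronizing.

**Example 21.** A smooth complex surface of degree $\delta$ in $\mathbb{CP}^3$ has a synchronizing embedding if and only if $\delta\le3$. The first three degrees give $\mathbb{CP}^2$, $\mathcal S^2\times\mathcal S^2$, and $\mathbb{CP}^2\#6\overline{\mathbb{CP}}{}^2$. For $\delta\ge4$ the intersection form has at least three positive directions. One of the disjoint spheres in Theorem 11 would then have positive square, which makes all Seiberg–Witten invariants vanish (Gompf and Stipsicz, 1999, Section 2.4). This is impossible for such a symplectic manifold (Taubes, 1994). Since the quintic is not spin, the last sentence of Theorem 10 does not extend to dimension four.

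## 6 Conclusions

The fundamental group was known to obstruct almost global synchronization. This paper shows that, when the embedding may be chosen, it is the only topological obstruction in every dimension except four. In dimension four there is one more, an even intersection form of rank greater than two, and it affects the intrinsic and extrinsic protocols alike.

Two questions are left open. The embeddings constructed here do not preserve a prescribed metric, and we give no bound on their ambient dimension. In dimension four the classification is complete only up to homeomorphism: Theorem 11 restricts the possible smooth structures but does not list them.

## References

H. Y. Cheng. Stable geodesic nets in convex hypersurfaces. arXiv preprint, 2021.

S. K. Donaldson. An application of gauge theory to four-dimensional topology. *J. Differential Geom.* 18, 1983.

L. van den Dries and C. Miller. On the real exponential field with restricted analytic functions. *Israel J. Math.* 85, 1994.

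K. D. Elworthy and S. Rosenberg. Homotopy and homology vanishing theorems and the stability of stochastic flows. *Geom. Funct. Anal.* 6, 1996.

M. H. Freedman. The topology of four-dimensional manifolds. *J. Differential Geom.* 17, 1982.

T. W. Gamelin. *Uniform Algebras and Jensen Measures.* Cambridge University Press, 1978.

R. E. Gompf and A. I. Stipsicz. *4-Manifolds and Kirby Calculus.* AMS, 1999.

T. Kajigaya. Nonexistence of stable discrete maps into some homogeneous spaces of nonnegative curvature. arXiv:2306.14098, 2023.

R. V. Kohn and P. Sternberg. Local minimisers and singular perturbations. *Proc. Roy. Soc. Edinburgh A* 111, 1989.

H. Kunita. *Stochastic Flows and Stochastic Differential Equations.* Cambridge University Press, 1990.

K. Kurdyka. On gradients of functions definable in o-minimal structures. *Ann. Inst. Fourier* 48, 1998.

H. B. Lawson and J. Simons. On stable currents and their application to global problems in real and complex geometry. *Ann. of Math.* 98, 1973.

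J. Markdahl. A geometric obstruction to almost global synchronization on Riemannian manifolds. arXiv:1808.00862, 2018.

J. Markdahl. Consensus seeking gradient descent flows on boundaries of convex sets. *American Control Conference*, 2020.

J. Markdahl. Synchronization on Riemannian manifolds: multiply connected implies multistable. *IEEE Trans. Automat. Control* 66, 2021.

J. Markdahl, J. Thunberg, and J. Gonçalves. Almost global consensus on the $n$-sphere. *IEEE Trans. Automat. Control* 63, 2018.

J. Markdahl, J. Thunberg, and J. Gonçalves. High-dimensional Kuramoto models on Stiefel manifolds synchronize complex networks almost globally. *Automatica* 113, 2020.

A. D. McRae and N. Boumal. Benign landscapes of low-dimensional relaxations for orthogonal synchronization on general graphs. *SIAM J. Optim.* 34, 2024.

J. Milnor. *Lectures on the h-Cobordism Theorem.* Princeton University Press, 1965.

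F. Morgan. On the singular structure of two-dimensional area minimizing surfaces in $\mathbb R^n$. *Math. Ann.* 261, 1982.

J. Nash. Real algebraic manifolds. *Ann. of Math.* 56, 1952.

R. Niu. When does loop topology determine synchronization? arXiv:2612.23868, 2026.

T. H. Parker. Bubble tree convergence for harmonic maps. *J. Differential Geom.* 44, 1996.

J. Sacks and K. Uhlenbeck. The existence of minimal immersions of 2-spheres. *Ann. of Math.* 113, 1981.

A. Sarlette and R. Sepulchre. Consensus optimization on manifolds. *SIAM J. Control Optim.* 48, 2009.

R. Schoen and K. Uhlenbeck. Boundary regularity and the Dirichlet problem for harmonic maps. *J. Differential Geom.* 18, 1983.

M. Shub. *Global Stability of Dynamical Systems.* Springer, 1987.

C. H. Taubes. The Seiberg–Witten invariants and symplectic forms. *Math. Res. Lett.* 1, 1994.

R. Tron, B. Afsari, and R. Vidal. Riemannian consensus for manifolds with bounded curvature. *IEEE Trans. Automat. Control* 58, 2013.

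B. White. Infima of energy functionals in homotopy classes of mappings. *J. Differential Geom.* 23, 1986.

A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.* 9, 1996.

## A Proof of Lemma 13

The first step is the separation argument that produces Jensen measures in potential theory (Gamelin, 1978). The passage from a continuum energy to its approximations follows the idea of Kohn and Sternberg (1989). In this appendix $\phi$ is the squared geodesic or chordal distance, according to the protocol. In both cases we fix an isometric embedding of $\mathcal M$.

*Separation.* Regard $(u,f)$ as a map $\omega$ on $\Sigma\sqcup\mathcal M$, and put $\omega^*=(u^*,\mathrm{id})$. We seek a probability measure on the compact space $\{\rho=R\}\times\mathcal M^{\mathcal M}$ such that
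$$\mathbb E\,d(\omega(a),\omega(b))^2\le d(\omega^*(a),\omega^*(b))^2\qquad\text{for all }a,b.$$
Suppose there is none. By weak compactness, finitely many of these inequalities are already incompatible. Separation of convex sets gives a finite sum $F(\omega)=\sum_i w_i\,d(\omega(a_i),\omega(b_i))^2$, with $w_i\ge0$, such that
$$F(\omega^*)<\min_{\rho=R}F.\tag{9}$$
We construct a trap from $F$.

In the chordal case, replace each $d^2$ by $n\sum_{j=1}^n\phi(y_{j-1},y_j)$, where $y_0,y_n$ are the original endpoints and the other $y_j$ are new free points. For $\omega^*$, space these points equally on a shortest geodesic. The sum is then at most $d^2$. Its minimum over the free points tends to $d^2$ uniformly as $n\to\infty$, because a bounded sum has steps of size $O(n^{-1/2})$. Hence (9) persists for large $n$.

Only finitely many points outside $\Sigma$ occur in $F$. Represent each by a further copy of $\mathcal S^2$ carrying a constant map. Let $\hat\Sigma$ be the union of all the spheres, and $\hat{\mathcal K}$ the resulting set of maps. The set $\{\rho\le R\}\subset\hat{\mathcal K}$ is equicontinuous. So, still preserving (9), we may replace $F$ by
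$$F(\omega)=\iint k_0(a,b)\,\phi(\omega(a),\omega(b)),$$
where $k_0$ is continuous, symmetric, and strictly positive. This functional is continuous on $\mathcal X=L^2(\hat\Sigma,\mathcal M)$.

*A trap in the continuum.* Let $e=\sum_je(\alpha_j)$ and $\mathcal Y=\{E\le e\}$, a compact subset of $\mathcal X$. Suppose a sequence in $\mathcal Y$ converges in $L^2$ to an element of $\hat{\mathcal K}$. The energies then converge, so the sequence converges in $W^{1,2}$. Its terms eventually have the same classes as the limit, and hence are minimizers. Their dilation factors are bounded, since otherwise a nonconstant component would have a constant limit. Thus $\hat{\mathcal K}$ is open in $\mathcal Y$, and its $L^2$ and smooth topologies agree.

Let $\mathcal O=\{\omega\in\hat{\mathcal K}:\rho<R\}$ and
$$\mathcal A=\{\omega\in\mathcal X:\operatorname{dist}(\omega,\mathcal O)\le\operatorname{dist}(\omega,\mathcal Y\setminus\mathcal O)\}.$$
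Let $\mathcal B\supset\partial\mathcal A$ be the subset where equality holds. Then $\omega^*$ is interior to $\mathcal A$, and
$$\mathcal A\cap\mathcal Y\subset\{\rho\le R\},\qquad\mathcal B\cap\mathcal Y\subset\{\rho=R\}.$$
In particular, $E\ge e$ on $\mathcal A$, and $\mathcal A$ contains no constant map. For some large $\kappa$,
$$\inf_{\mathcal B}(\kappa E+F)>\kappa e+F(\omega^*).\tag{10}$$
Otherwise, letting $\kappa\to\infty$ would give an element of $\mathcal B\cap\mathcal Y$ that violates (9).

Let $p_t$ be the heat kernel of $\hat\Sigma$ and $\mu_i$ its Laplace eigenvalues. In terms of the eigenfunction coefficients $\hat\omega_i$,
$$E_t(\omega):=\frac1{4t}\iint p_t(a,b)\,\phi(\omega(a),\omega(b))\ \ge\ \sum_i\frac{1-e^{-t\mu_i}}{2t}\|\hat\omega_i\|^2.$$
If $t\to0$ and $E_t(\omega_t)$ is bounded, this shows that $\omega_t$ subconverges in $L^2$ to a map of energy at most $\liminf E_t(\omega_t)$. Also $E_t(\omega^*)\to e$, since $\omega^*$ is smooth. By (10), the functional $J=\kappa E_t+F$ satisfies $\inf_{\mathcal B}J>J(\omega^*)$ for some small $t$.

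*A trap in a network.* After normalizing $J$ and the area, $J=\iint k_1\,\phi$ on a domain of area one, with $c\le k_1\le1$. Divide $\hat\Sigma$ into $N$ cells of equal area, with diameters tending to zero as $N\to\infty$. Identify $\mathcal M^N$ with the step functions. Join each pair of cells independently, with probability equal to the mean of $k_1$ over their product.

The graph is connected with probability tending to one. For each $x\in\mathcal M^N$, the sum $2N^{-2}\sum_{\mathcal E}\phi(x_i,x_j)$ has mean $J(x)$. By Hoeffding's inequality, a deviation of fixed size has probability at most $2e^{-cN^2}$. A net of fixed mesh in the maximum metric on $\mathcal M^N$ has at most $e^{CN}$ points. Hence the sum is uniformly close to $J$ with probability tending to one.

Finally, $\omega^*$ is a limit of step functions. So for large $N$ the set $\mathcal A\cap\mathcal M^N$ is a trap for some network with unit weights. This contradicts the hypothesis. ∎

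## B Proof of Lemma 18

Use normal coordinates at $A(0)=B(0)$. Let $\beta$ be a fixed cutoff, equal to one near $0$ and supported in a small disc. For small $\varepsilon\in\mathbb C$, set
$$w(z)=\beta(\varepsilon/z)A(z)+\beta(z)B(\varepsilon/z)$$
on the annulus where both cutoffs are nonzero. Extend $w$ by $A(z)$ outside the annulus and by $B(\varepsilon/z)$ inside it. This map has class $\alpha+\beta$.

On $|z|\ge|\varepsilon|^{1/2}$ we have $w=A+\xi$, with $|\xi|\le C|\varepsilon|/|z|$ and $|d\xi|\le C|\varepsilon|/|z|^2$. Expand the energy there in $\xi$. Up to errors $O(|\varepsilon|^{3/2})$, there are three terms.

- The energy of $A$ on this region is $e(\alpha)-\frac\pi2|\mathbf a|^2|\varepsilon|$.
- Since $A$ is harmonic, the first variation is the boundary term $-\int\langle\partial_rA,\xi\rangle=-\pi\operatorname{Re}(\varepsilon\,\mathbf a\cdot\mathbf b)$.
- The remainder is $\frac12\int|d\xi|^2=\frac\pi2|\mathbf b|^2|\varepsilon|$. The deviation of the metric from the Euclidean one contributes only $O(|\varepsilon|^2\log(1/|\varepsilon|))$.

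The region $|z|\le|\varepsilon|^{1/2}$ is symmetric. Adding the two gives
$$E(w)=e(\alpha)+e(\beta)-2\pi\operatorname{Re}(\varepsilon\,\mathbf a\cdot\mathbf b)+O(|\varepsilon|^{3/2}).$$
Choose the argument of $\varepsilon$ so that $\varepsilon\,\mathbf a\cdot\mathbf b>0$. ∎

## C Proof of Proposition 20

Primes denote values at the second point of a pair. Call a function of two points *chordal* if it equals $\|\Psi-\Psi'\|^2$ for a smooth definable map $\Psi$. Positive combinations of chordal functions are chordal. All cutoffs are chosen definable. We also use sine and cosine on bounded intervals. Adjoining them preserves o-minimality (van den Dries and Miller, 1994), which is all that Proposition 9 needs, so we count them as definable.

*The sphere.* On $\mathcal S^2=\mathbb C\cup\{\infty\}$ put
$$s=(1+|z|^2)^{-1},\qquad q^2=ss'|z-z'|^2.$$
Thus $q=\|\sigma-\sigma'\|$ for an embedding $\sigma$ as a round sphere of diameter one, and $s=q(z,\infty)^2$. Let $X_1,X_2$ be the unit translations and $X_3=D$ the generator of $z\mapsto e^tz$. These fields are smooth and vanish at $\infty$. For $L_0=X_1^2+X_2^2+D^2+2D$, direct calculation gives
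$$D\log q^2=2(s+s'-1),\qquad\sum_k(X_k\log q^2)^2=4(1-q^2),\qquad L_0\log q^2=-4.$$
Hence, for $n\ge1$,
$$L_0\big[1-(1-q^2)^n\big]=-4n^2q^4(1-q^2)^{n-1}.\tag{11}$$
The same identity holds with $s$ in place of $q^2$.

We have $1-q^2=\langle\hat\sigma,\hat\sigma'\rangle$ for a map $\hat\sigma$ into the unit sphere of $\mathbb R^4$. The maps $\hat\sigma^{\otimes n}$ and $f\hat\sigma$ show that $1-(1-q^2)^n$ and $(f-f')^2+2ff'q^2$ are chordal. Moreover, if $G(q^2)$ is chordal and $\gamma=\langle\nu,\nu'\rangle$ with $\|\nu\|=1$, then
$$\gamma\,G(q^2)+(1-\gamma)\big(G(s)+G(s')\big)\tag{12}$$
is chordal. To see this, normalize the map for $G(q^2)$ to vanish at $\infty$ and tensor it with $\nu$.

*The space.* Realize the bundles as smooth definable subbundles $\mathcal F_j\subset\mathcal S^2\times\mathbb R^l$ whose fiber is $\mathbb R^{m-2}\times\{0\}$ wherever $s\le1/2$. Give them the induced metric connections. Choose distinct points $y_j\in\mathbb R^{m-2}$ with $|y_j|<1/8$. We work on the union, inside $\mathcal S^2\times\mathbb R^l$, of the ball
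$$\{(z,y):\ s\le s_1,\ y\in\mathbb R^{m-2},\ |y|\le1/2\}$$
and the *tubes*
$$\{(z,y_j+t):\ t\in\mathcal F_j(z),\ |t|\le4\varrho\}.$$
For any $y$, write $|t|=\min_j|y-y_j|$, with $|t|=\infty$ if there are no tubes. For a pair of points put $\Delta=|y-y'|$, and label the points so that $s\ge s'$.

The parameters are chosen in this order: $\Lambda,A$ large; $s_1,\varrho$ small; $\kappa,K$ large; $\delta,\varepsilon$ small.

*Step 1: the tubes.* Let $h(y)$ be a nondecreasing function of $|t|$ that equals $|t|^2/2$ for $|t|\le4\varrho$ and is constant for $|t|\ge5\varrho$. We can take $|\nabla h|\le C\varrho$ and $|\nabla^2h|\le C$. Put $f=1+Ah$ and $\gamma_0=l^{-1}\sum_i\cos(y_i-y_i')$, the sum being over coordinates, so that $1-\gamma_0\asymp\Delta^2$. The function
$$\phi_0=\Delta^2+(f-f')^2+2ff'q^2+\gamma_0q^2+(1-\gamma_0)(s+s')$$
is chordal. Let $L_1$ be the horizontal lift of $L_0$ plus the drift $Z=-\Lambda s^3\nabla h$, and put $\tau=|\nabla h(y)|$. We claim that
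$$L_1\phi_0\le-c\,(q^4+s^2\Delta^2+s^3\tau^2q^2).\tag{13}$$

With $y,y'$ held fixed, (11) gives a contribution of at most $-c(q^4+s^2\Delta^2)$.

The horizontal lifts preserve $f$, and they move $y$ or $y'$ only if $s\ge1/2$. The terms this creates are $O(\varrho)$. They are absorbed by the first contribution unless both points lie in the same tube and $s'\ge1/4$. In that case the first and second derivatives of $y-y'$ along the lifts are $O(\Delta+\tau q)$. So these terms are at most $C(\Delta^2+\tau^2q^2)$.

The drift acts on $2ff'q^2$ to give at most $-2A\Lambda s^3\tau^2q^2$. It also satisfies
$$Z(y-y')=-\Lambda(s^3-s'^3)\nabla h(y)-\Lambda s'^3\big(\nabla h(y)-\nabla h(y')\big).$$
Consider the effect on $\Delta^2+(1-\gamma_0)(s+s'-q^2)$. The first summand contributes at most $C\Lambda s^{5/2}\tau q\Delta$. The second contributes at most $-\Lambda s'^3\Delta^2$ if the points share a tube, and at most $C\Lambda(s_1+\varrho)s^2\Delta^2$ otherwise. Finally,
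$$|Z(f-f')^2|\le CA^2\varrho^2\Lambda\,(s^{5/2}\tau q\Delta+s^3\Delta^2).$$

Take $\Lambda$ large enough to absorb the term $C\Delta^2$ from the lifts. Next take $A\gg\Lambda$, so that the mixed terms are absorbed by $s^2\Delta^2$ and $A\Lambda s^3\tau^2q^2$. Then take $s_1$ and $\varrho$ small. This proves (13).

*Step 2: a barrier near $s=0$.* To obtain (c), we remove the fields $X_k$ on a thin annulus. Let $\vartheta(|t|)\in[0,1]$ vanish for $|t|\le\varrho$ and equal one for $|t|\ge2\varrho$. Put $\theta=\vartheta^2$ and $\bar\theta=\max(\theta,\theta')$. Let $\eta$ be a fixed cutoff function of $s/\delta^2$, supported in $[1,6]$ and equal to one on $[2,5]$. Let
$$\mu(s)=\delta^{1/2}s\,(\delta^2+s)^{-5/4}$$
for $s\le1/4$, cut off so as to vanish for $s\ge1/2$. Obtain $L_2$ from $L_1$ by replacing each $X_k$ with $(1-\theta\eta)X_k$ and adding the drift $\kappa\theta\mu D$.

Let $\Phi$ be an increasing function with $x|\ddot\Phi(x)|\le C\dot\Phi(x)$, where dots denote derivatives. We claim that, for large $\kappa$ and $s\le1/8$,
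$$(L_2-L_1)\Phi(q^2)\le\dot\Phi(q^2)\,\mu(s)\big(-\bar\theta q^2+Cs|\vartheta-\vartheta'|^2\big).\tag{14}$$
Here $C$ depends on $\kappa$ but not on $\delta$.

Since $\dot\mu\ge-\mu/(4s)$, the Lie derivative of the round metric $g$ along $\mu D$ satisfies
$$\mu(4s-2)g-\dot\mu\,ds^2\le\mu(4s-1)g\le-\tfrac12\mu g.$$
Integrate along the shortest arc from $z$ to $z'$. On a fixed fraction of this arc, $\mu$ is comparable to $\mu(s)$. Hence $(\mu D)q^2\le-c\mu(s)q^2$. The length of $\mu D$ is at most $C\mu(s)\sqrt s$ at both points. So the new drift contributes at most
$$\kappa\dot\Phi\,\mu(s)\big(-c\bar\theta q^2+C|\theta-\theta'|\sqrt s\,q\big).$$

The changes in $X_k(\sigma-\sigma')$ and $X_k^2(\sigma-\sigma')$ have the form $Q(\theta,z)-Q(\theta',z')$. Here $Q$ is supported where $\eta\ne0$, vanishes for $\theta=0$, and satisfies $|\partial_\theta Q|\le C\delta$ and $|\nabla_zQ|\le C\theta$ in the round metric. If either point lies in the support, then $\mu(s)\asymp1$ or $\delta\le C\mu(s)q$. The changes are therefore at most $C\omega$, where
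$$\omega=\mu(s)\big(\bar\theta q+|\theta-\theta'|\sqrt s\big).$$
They contribute at most $C\dot\Phi\,(q\omega+\omega^2)$. Since $|\theta-\theta'|\le2\bar\theta^{1/2}|\vartheta-\vartheta'|$, inequality (14) follows for large $\kappa$. Taking $z'=\infty$ and $\theta'=\theta$ also shows that $(L_2-L_1)\Phi(s)\le0$.

To absorb the last term of (14), put
$$G(x)=\delta^{1/2}\sum_{1\le n\le\delta^{-2}}n^{-7/4}\big[1-(1-x)^n\big].$$
Estimating the sums at $n\asymp(\delta^2+x)^{-1}$ and using (11) gives, uniformly in $\delta$,
$$G\le C\delta^{1/2},\qquad\dot G\asymp\delta^{1/2}(\delta^2+x)^{-1/4}\le 1,\qquad x|\ddot G|\le C\dot G,\qquad L_0G(s)\le-c\mu s.$$
Let $\phi_1$ be (12) with this $G$ and $\gamma_1=\cos^K(\vartheta-\vartheta')$. Set $\phi=\phi_0+K\phi_1$.

The lifts preserve $\vartheta$, so the lift of $L_0$ applied to $K\phi_1$ gives at most $-cK(1-\gamma_1)\mu s$. For $s\le1/8$, the positive terms that (14) produces in $\phi$ total at most
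$$C(1+K\gamma_1)|\vartheta-\vartheta'|^2\mu s\le C(1-\gamma_1)\mu s.$$
The constant is independent of $K$, because $1/\gamma_1-1\ge K|\vartheta-\vartheta'|^2/2$ and $1-\gamma_1\ge|\vartheta-\vartheta'|^2/3$. Fix $K$ large enough to absorb these terms.

Two errors remain, with constants independent of $\delta$. The drift $Z$ acts on $\gamma_1$ and gives at most $C\delta^{1/2}\Delta(s^{5/2}\tau q+s^3\Delta)$. For $s>1/8$, the change from $L_1$ to $L_2$ gives at most $C\delta^{1/2}(q^4+\Delta^2+\bar\theta q^2)$. Indeed, for $q\ge c$ the coefficients change by $O(\delta^{1/2})$, with the term $G(s')$ covered by the one-point estimate above when $s'\le1/8$. For small $q$ only the drift changes, and $\mu D$ is $O(\delta^{1/2})$ in $C^1$ there. In this region the first point lies in a tube, so $\bar\theta\le C(\tau^2+\Delta^2)$. Both errors are absorbed by (13) for small $\delta$.

With $\delta$ now fixed, (13) and the negative term of (14) give
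$$L_2\phi\le-c\,(q^4+s^2\Delta^2+s^3\theta q^2).\tag{15}$$

*Step 3: the rim.* Let $b(|y|)$ be nondecreasing, zero for $|y|\le1/4$, and positive beyond. Put $\bar b=\max(b,b')$ and
$$L=L_2-\varepsilon b^2y\partial_y+\varepsilon^2b^4D.$$
If $s>1/8$ and $\bar b>0$, then $q\ge c$, and (15) absorbs both new terms. So let $s\le1/8$.

The first drift fixes $f$ and $\vartheta$. Since $b$ is monotone, it contributes at most $-\varepsilon\bar b^2\Delta^2$ through $\Delta^2$. Since $|s+s'-q^2|\le2s$, it contributes at most $C\varepsilon\bar bs\Delta^2$ through $\gamma_0$.

The second drift does not increase $s$ or $s'$. The derivative of $\phi$ with respect to $q^2$ lies in $[c,C]$. Hence this drift contributes at most $\varepsilon^2(-c\bar b^4q^2+C\bar b^3q\Delta)$. For small $\varepsilon$ we obtain
$$L\phi\le-c\big(q^4+(s^2+\bar b^2)\Delta^2+(s^3\theta+\bar b^4)q^2\big).\tag{16}$$

*Conclusion.* Define
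$$w=\min\big(|t|/\varrho,\ \max(s/\delta^2,\,8|y|)\big),\qquad\mathcal D=\{s=0,\ |y|\le1/4\}.$$
The set $\mathcal W_4$ is a ball with $2$-handles attached along the unlinked circles $\{s=4\delta^2\}\times\{y_j\}$, with framings given by the $\mathcal F_j$. It is thus the required boundary connected sum. The map $\Psi$ that defines $\phi$ is an embedding, since $\phi\ge\Delta^2+q^2$.

Condition (i) of Proposition 9 follows from (16). On $\mathcal D$ we have $\phi=\Delta^2+(f-f')^2$, whose derivative along $-y\partial_y$ is at most $-(2-CA^2\varrho)\Delta^2$. For small $\varrho$ this gives (ii), and so (a).

At a point with $w\ge3$ we have $\theta=1$, and either $s\ge3\delta^2$ or $b>0$. Hence (16) gives (b) near the diagonal, and compactness gives it elsewhere.

For (c), consider whichever of $|t|$, $s$, and $|y|$ determines $w\in[3,4]$. The fields $X_k$ annihilate $|t|$ everywhere, annihilate $|y|$ near the rim, and vanish where $\theta=\eta=1$. Each of the three functions has strictly negative derivative along the drift on its part of the shell. ∎
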